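\documentclass[11pt,onecolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nb}{\bar{N}}
\newcommand{\ub}{\bar{u}}
\newcommand{\yt}{\tilde{y}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}
\title{The Optimal Gain of Adaptive Search and Tracking for Sparse Dynamic Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much can be gained by adaptively allocating sensing effort to sparse targets that move between cells. For this problem, Newstadt, Wei and Hero gave upper bounds on the gains of two particular oracle policies. When the target amplitudes drift, we find the best steady-state gain over all causal policies, at every signal-to-noise ratio (SNR), up to a relative error $O(p_0+(p_0Q)^{-1/2})$, where $p_0$ is the target density and $Q$ the number of cells. The gain is given by a finite scalar recursion. It is attained, in actual mean squared error, by an explicit policy that uses no oracle. For many non-interacting targets with unequal transition probabilities, this policy strictly outperforms the semi-omniscient oracle policy previously used as a benchmark. For constant amplitudes and non-interacting targets, we show that the earlier bound on the gain in track variance holds for all causal policies, and that in large scenes it is attained without an oracle at any fixed SNR.
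\end{abstract}

\section{Introduction}
A sensor that watches a large scene containing few targets spends most of a uniformly distributed budget on empty cells. Adaptive sampling moves effort toward the cells that earlier measurements suggest are occupied. When targets move, some effort is wasted even by a sensor that knows where they were one stage ago. It is then natural to ask how large the benefit of adaptation can be, and whether a policy that sees only noisy data can realize it.

For static targets much is known. Bashan et al.\ \cite{bashan} derived an optimal two-stage allocation, and Haupt et al.\ \cite{haupt} showed that repeated screening lowers the SNR needed for detection. Wei and Hero \cite{wei} proved that two-stage estimation approaches the oracle gain as the SNR grows. Newstadt et al.\ \cite{multi} obtained oracle bounds for several classes of static targets. For moving signals, Castro and T\'anczos \cite{castro} studied the different question of testing whether any signal is present.

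The closest work is that of Newstadt, Wei and Hero \cite{nwh}, who introduced the model considered here. They bounded the gain over uniform allocation for an omniscient policy, which knows the current target locations, and for a semi-omniscient policy, which knows the previous locations and allocates myopically. With drifting amplitudes, their semi-omniscient bounds apply only at very high or very low SNR. The low-SNR bound and the bound for constant amplitudes also replace random posterior precisions by a common value \cite[Assumption~5]{nwh}. No implementable policy is proved to approach any of the bounds, and sharper bounds are listed there as an open direction. We know of no later work that closes these gaps.

In this paper, we give matching upper and lower bounds. For drifting amplitudes, Theorem~\ref{thm:main} identifies the optimal steady-state gain in a large sparse scene for any SNR and any transition probabilities. Its converse covers every causal policy, including those told all past locations, and its achievability part uses only the measurements. Encounters between targets are accounted for and no posterior approximation is made. The high- and low-SNR expressions of \cite{nwh} turn out to be the two endpoints of the optimal gain curve. Theorem~\ref{thm:static} finds the optimal limiting gain for constant amplitudes and non-interacting targets.

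Several ideas are borrowed. Decoupling the targets by a price on effort is Whittle's relaxation \cite{whittle}, whose accuracy for large populations was studied by Weber and Weiss \cite{weber}. Le Ny et al.\ \cite{leny} and Dance and Silander \cite{dance} applied it to Kalman filters with on/off observations. For a single process observed with adjustable precision, the rule of reducing the variance to a set level appears, for example, in \cite{davies,panizon}. In those filtering problems a measurement always reaches the intended process. Here effort is committed to cells before the target picks one, which leads to a coupled family of levels. Mixing in a uniform exploration term is taken from the D-ARAP policy of \cite{nwh}.

Section~\ref{sec:model} states the model and Section~\ref{sec:policy} constructs the policy. The performance bounds are in Section~\ref{sec:bounds} and are evaluated in Section~\ref{sec:num}. Section~\ref{sec:disc} discusses their scope. Proofs are given in the appendices.

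\section{Problem formulation}\label{sec:model}
We use the setting of the performance analysis in \cite[Sec.~IV]{nwh}, with no births or deaths and a constant budget. Amplitudes are measured in units of the noise standard deviation $\sigma$.

There are $Q$ cells and $N$ targets, where $\E N=\Nb=p_0Q\ge1$ and $\mathrm{var}(N)\le\Nb$. Thus $N$ may be binomial or deterministic. Target $n$ is in cell $s_n(t)$ at stage $t$, and $\Psi(t)$ is the set of occupied cells. The amplitudes $\vartheta_n(t)$ are independent Gaussian random walks with initial law $\mathcal N(\mu_0,\sigma_0^2)$, $\sigma_0>0$, and increment variance $\delta=\Delta^2/\sigma^2$. Let $\theta_i(t)$ be the amplitude in cell $i$, which is zero if the cell is empty. Efforts $\lambda_i(t)\ge0$ with $\sum_i\lambda_i(t)\le\Lambda$ produce observations
\[
y_i(t)=\sqrt{\lambda_i(t)}\,\theta_i(t)+e_i(t),
\]
where the $e_i(t)$ are i.i.d.\ $\mathcal N(0,1)$. When $\lambda_i(t)>0$ we write $\yt_i(t)=y_i(t)/\sqrt{\lambda_i(t)}$.

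Each cell $i$ has a set $H(i)=\{h_1(i),\dots,h_K(i)\}$ of $K$ distinct successors, with transition probabilities $\pi_1\ge\dots\ge\pi_K>0$. In \cite{nwh} the successors are the cell itself, with probability $\pi_0$, and its $|G|$ neighbors, each with probability $(1-\pi_0)/|G|$. A cell $i\in D$ is \emph{isolated in $D$} if $H(i)\cap H(i')=\emptyset$ for all other $i'\in D$. A target is \emph{isolated} at stage $t$ if its cell is isolated in $\Psi(t)$, and \emph{crowded} otherwise.

\begin{assumption}\label{ass:motion}
The motion, the amplitudes and the noise are mutually independent, and no two targets share a cell. At each stage $t\ge2$ the targets draw i.i.d.\ labels $J_n(t)\sim\pi$, independently of $N$ and of all earlier positions and labels. A target isolated at stage $t-1$ moves to $h_{J_n(t)}(s_n(t-1))$. A crowded one moves to some cell of $H(s_n(t-1))$. At every stage, the expected number of crowded targets is at most $\eta\Nb$.
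\end{assumption}

The analysis in \cite{nwh} treats all targets as isolated, which corresponds to $\eta=0$. This holds exactly when, for instance, the targets travel in separate lanes. Assumption~\ref{ass:motion} also covers the following \emph{exclusion model} on any $|G|$-regular undirected graph, with the transition probabilities of \cite{nwh}. Cells are initially occupied independently with probability $p_0$, and the targets are numbered at random. In each stage they attempt their moves in turn, and a move into an occupied cell is cancelled. Each attempt has a symmetric transition matrix, so the configuration remains uniform given $N$. At most $|G|^2$ other cells lie within distance two of a given cell, so we may take
\begin{equation}\label{eq:eta}
\eta=|G|^2p_0 .
\end{equation}

A policy is \emph{causal} if its allocation at stage $t$ depends only on $N$, on the observations and true trajectories through stage $t-1$, and on independent randomization. It is \emph{oracle-free} if it uses only the observations and the randomization. Define the track variances by $U_n(1)=(\sigma_0^{-2}+\lambda_{s_n(1)}(1))^{-1}$ and
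\[
U_n(t)=f\big(U_n(t-1),\lambda_{s_n(t)}(t)\big),\qquad f(u,\ell)=\Big(\frac1{u+\delta}+\ell\Big)^{-1}.
\]
We consider two per-stage costs,
\[
M_t=\E\sum_{n=1}^N U_n(t),\qquad R_t=\E\sum_{i\in\Psi(t)}\big(\hat\theta_i(t)-\theta_i(t)\big)^2 .
\]
The first is the cost evaluated in \cite[Sec.~IV]{nwh}. The second is the actual mean squared error (MSE) of estimates formed from the policy's information and the stage-$t$ observations. Given the trajectories, the randomization and the observations through stage $t$, the amplitude $\vartheta_n(t)$ is Gaussian with variance $U_n(t)$. Hence $R_t\ge M_t$.

For $\delta>0$, constant effort $\ell>0$ drives the track variance to
\[
\ub(\ell)=\frac\delta2\Big(\sqrt{1+\frac4{\delta\ell}}-1\Big),
\]
so uniform allocation has $M_t\to\Nb\ub(\Lambda/Q)$. The \emph{steady-state gain} of a policy is this baseline divided by $\limsup_T T^{-1}\sum_{t\le T}M_t$. We write
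\[
b=\frac{\Lambda}{\Nb},\qquad \xi=\frac1{b\delta},\qquad A=\sum_{j=1}^K\sqrt{\pi_j}.
\]
Thus $b$ is the budget per target, and $\xi=p_0r_+$ in terms of the parameter $r_+=Q/(\delta\Lambda)$ of \cite{nwh}.

\section{Search policy for dynamic targets}\label{sec:policy}
Throughout this section $\delta>0$.

\subsection{Single-target solution}
Consider one isolated target whose previous location is known. A \emph{strategy} assigns efforts $\ell_1,\dots,\ell_K$ to its successors before the label $J$ is drawn, and the variance then changes from $u$ to $f(u,\ell_J)$. Suppose that effort has price $\nu>0$. The resulting average-cost problem is solved by the recursion
\begin{equation}\label{eq:phi}
\varphi(u)=u^2+\Big(\frac u{u+\delta}\Big)^2\sum_{j=1}^K\min\{\nu,\ \pi_j\varphi(u+\delta)\},\qquad u>0 .
\end{equation}
The recursion terminates, because every minimum equals $\nu$ once $u\ge\sqrt{\nu/\pi_K}$.

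\begin{lemma}\label{lem:bellman}
Equation \eqref{eq:phi} has a unique nonnegative solution. It is continuous and strictly increasing, while $w(u)=\varphi(u)/u^2$ is strictly decreasing. The equations
\begin{equation}\label{eq:levels}
\pi_j\varphi(a_j)=\nu
\end{equation}
define levels $0<a_1\le\dots\le a_K\le\sqrt{\nu/\pi_K}$ that are continuous in $\nu$. Let $W(u)=\int_0^uw(x)\,dx$ and $B(u)=W(u)-u$. Then $0\le B\le K\nu/\delta$, and there is a constant $g(\nu)$ such that
\begin{equation}\label{eq:bellman}
\sum_{j=1}^K\big[\nu\ell_j+\pi_jW(f(u,\ell_j))\big]\ \ge\ g(\nu)+B(u)
\end{equation}
for all $u,\ell_1,\dots,\ell_K\ge0$. Equality holds when
\[
\ell_j=d_j(u):=\Big(\frac1{a_j}-\frac1{u+\delta}\Big)_+ ,\qquad j=1,\dots,K.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:bellman}.\end{IEEEproof}

Under the efforts $d_j$, the variance follows $u\mapsto\min\{u+\delta,a_J\}$. With i.i.d.\ labels $J_0,J_1,\dots$, a stationary law of this chain is that of
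\begin{equation}\label{eq:Z}
Z=\min_{k\ge0}\,(a_{J_k}+k\delta).
\end{equation}
Only the terms with $k<m:=\lceil a_K/\delta\rceil$ matter, so expectations over $Z$ are finite sums. Put $d=\sum_jd_j$.

\begin{lemma}\label{lem:price}
For every $b>0$ there is a price $\nu$ with $\E\,d(Z)=b$. For any such price,
\begin{equation}\label{eq:F}
F(b):=\E Z=g(\nu)-\nu b=\max_{\nu'>0}\{g(\nu')-\nu'b\}.
\end{equation}
No strategy with long-run mean effort at most $b$ has long-run mean variance below $F(b)$. Moreover,
\begin{equation}\label{eq:apriori}
\nu b\le F(b)\le\frac{A^2}b,\qquad \frac1{b(1+\xi)}\le a_1\le F(b)\le a_K\le\frac1{\pi_Kb}.
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:price}.\end{IEEEproof}

\subsection{Oracle-free policy}
Fix a price from Lemma~\ref{lem:price} for $b=\Lambda/\Nb$. Let $\eps=\frac12\Nb^{-1/2}$, $\tau_t=\log t$ and $L_t=\lfloor\log t\rfloor$. The \emph{level policy} keeps a set $D(t)$ of detected cells, with $D(0)=\emptyset$, and a nominal variance $V_i(t)\in[a_1,a_K]$ for each of them. Stage $t$ has three steps.
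\begin{enumerate}
\item \emph{Allocation.} Each $i'$ isolated in $D(t-1)$ requests effort $d_j(V_{i'}(t-1))$ for cell $h_j(i')$, $j=1,\dots,K$. Each other $i'\in D(t-1)$ requests $1/a_K$ for each of its successors. With $q_i(t)$ the total request for cell $i$ and $S(t)=\sum_iq_i(t)$, set
\begin{equation}\label{eq:alloc}
\lambda_i(t)=\frac{\eps\Lambda}Q+\frac{q_i(t)}{\omega(t)},\qquad \omega(t)=\frac{\max\{1,S(t)/\Lambda\}}{1-\eps}.
\end{equation}
\item \emph{Detection and linking.} Set $D(t)=\{i:|\yt_i(t)|>\tau_t\}$. If $i\in D(t)$ equals $h_j(i')$ for some $i'$ isolated in $D(t-1)$, then $(i',j)$ is unique. In that case \emph{link} $i$ to $i'$ and set $V_i(t)=\min\{V_{i'}(t-1)+\delta,a_j\}$. Otherwise set $V_i(t)=a_K$.
\item \emph{Estimation.} For $i\in D(t)$, follow the links backward until they end or $L_t$ links have been used. Run a scalar Kalman filter forward along this path, starting from the value $\yt$ and variance $1/\lambda$ of its earliest cell. Let $\hat\theta_i(t)$ be the projection of the result onto $[\yt_i(t)-\tau_t,\yt_i(t)+\tau_t]$. For $i\notin D(t)$, let $\hat\theta_i(t)=\yt_i(t)$.
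\end{enumerate}
By \eqref{eq:alloc}, the budget is respected at every stage and on every sample path.

\section{Performance bounds}\label{sec:bounds}
Assumption~\ref{ass:motion} is in force throughout.

\subsection{Optimal gain, $\Delta^2>0$}
\begin{theorem}\label{thm:main}
Let $\delta>0$.
\begin{enumerate}
\item[(a)] For every causal policy and every $T\ge1$,
\[
\frac1T\sum_{t=2}^{T+1}M_t\ \ge\ \Nb F(b)\Big[1-(2+K\xi)\eta-\frac{K\xi}T\Big].
\]
\item[(b)] The level policy, which is oracle-free, satisfies
\[
\limsup_{t\to\infty}R_t\ \le\ \Nb F(b)\Big[1+C(1+\xi)^4\big(\eta+\Nb^{-1/2}\big)\Big],
\]
where $C$ depends only on $\pi$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendices~\ref{app:converse} and~\ref{app:achieve}.\end{IEEEproof}

Since $R_t\ge M_t$, the supremum of the steady-state gain is
\begin{equation}\label{eq:gain}
\Gamma^*=\frac{\ub(p_0b)}{F(b)}\Big(1+O\big(\eta+\Nb^{-1/2}\big)\Big)
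\end{equation}
as $\eta\to0$ and $\Nb\to\infty$. This holds whether the supremum is over causal or oracle-free policies, and whether the policy is charged $M_t$ or $R_t$. In the exclusion model the relative error is $O(p_0+(p_0Q)^{-1/2})$, by \eqref{eq:eta}. The error is uniform for bounded $\xi$. For fixed $\delta$ it therefore covers both a fixed budget per target and a fixed SNR $\Lambda/Q$ per cell, however small.

\subsection{Comparison with the oracle policies}
The function $F$ has the following closed-form bounds.

\begin{prop}\label{prop:F}
For all $b,\delta>0$,
\[
\frac{A^2}{b+K/\delta}<F(b)\le\frac{A^2}b,\qquad
\ub(\pi_1b)\le F(b)\le\sqrt{\frac\delta{\pi_1b}}+\frac\delta{\pi_1}.
\]
If $\pi$ is uniform, then $F(b)=\ub(b/K)$.
\end{prop}
\begin{IEEEproof}See Appendix~\ref{app:F}.\end{IEEEproof}

Hence the leading term in \eqref{eq:gain} tends to $1/(p_0A^2)$ as $b\to\infty$ and to $\sqrt{\pi_1/p_0}$ as $b\to0$. When staying in place is the likeliest move, these are the large-$Q$ limits in \cite[Props.~4 and~5]{nwh}. Those propositions then require $\xi\le p_0$ and $\xi\gg\Nb$, respectively, so neither covers any fixed $\xi$ in a large sparse scene.

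There is also an improvement for finite scenes. If $\eta=0$, applying Theorem~\ref{thm:main}(a) conditionally on $N$ gives, for every causal policy and every $Q$,
\begin{equation}\label{eq:finite}
\liminf_{T\to\infty}\frac1T\sum_{t\le T}M_t\ \ge\ \E\big[NF(\Lambda/N)\big],
\end{equation}
where $N=0$ contributes zero. Propositions~3 and~4 of \cite{nwh} are derived from the conditional costs $N\ub(\Lambda/N)$ and $NA^2/(\Lambda/N+K/\delta)$. For $K\ge2$ and $N\ge1$, Proposition~\ref{prop:F} shows that $NF(\Lambda/N)$ strictly exceeds both. The bound $F(b)\ge\ub(\pi_1b)\ge\sqrt{\delta/(\pi_1b)}-\delta/2$ likewise yields \cite[Prop.~5]{nwh} without the assumption of a common precision.

The semi-omniscient policy serves in \cite{nwh} as a ceiling for implementable policies. Because it is myopic, it can in fact be beaten.

\begin{prop}\label{prop:myopic}
Let $\delta>0$, $\eta=0$ and $\pi_1>\pi_K$. There is $c=c(b,\delta,\pi)>0$ such that the semi-omniscient policy satisfies
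\[
\liminf_{T\to\infty}\frac1T\sum_{t\le T}M_t\ \ge\ \Nb\,(F(b)+c).
\]
For all sufficiently large $\Nb$, the level policy therefore has strictly smaller long-run MSE.
\end{prop}
\begin{IEEEproof}See Appendix~\ref{app:myopic}.\end{IEEEproof}

\subsection{Optimal gain, $\Delta^2=0$}
With constant amplitudes, uniform allocation has $M_T=\Nb/(\sigma_0^{-2}+T\Lambda/Q)$. Let $\Gamma_T$ be this value divided by the cost $M_T$ of a given policy.

\begin{theorem}\label{thm:static}
Let $\delta=0$ and $\eta=0$.
\begin{enumerate}
\item[(a)] Every causal policy satisfies $\limsup_T\Gamma_T\le\pi_1Q\Nb/\E N^2\le\pi_1/p_0$.
\item[(b)] Fix $p_0$, $\pi$, $\mu_0$, $\sigma_0$ and the SNR $\Lambda/Q>0$. As $Q\to\infty$, there are oracle-free policies with
\[
\liminf_{T\to\infty}\Gamma_T\ \ge\ \frac{\pi_1}{p_0}\big(1-O(Q^{-1/8})\big).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:static}.\end{IEEEproof}

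\begin{remark}
Part (a) is the bound obtained from \cite[Prop.~2]{nwh}, now for all causal policies and without the assumption of a common precision. Part (b) shows that it is sharp and that high SNR is not needed. The policy screens and then focuses, as in \cite{bashan,haupt}, but screens only a few randomly chosen cells per stage. Its analysis uses isolation only to ensure that a target with label $1$ moves to $h_1$. Part (b) thus also holds in the exclusion model when $h_1(i)=i$.
\end{remark}

\section{Numerical evaluation}\label{sec:num}
The simulations in \cite{nwh} use $p_0=0.01$, $\delta=1/400$ and three equally likely moves. In this case $F(b)=\ub(b/3)$, and the leading term of \eqref{eq:gain} is
\[
\frac{\sqrt{1+4r_+}-1}{\sqrt{1+12p_0r_+}-1}.
\]
The table evaluates this formula together with the omniscient bound, omitting finite-size and crowding corrections from both. The hypotheses of \cite[Props.~4 and~5]{nwh} fail at all three SNRs.
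\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
SNR $\Lambda/Q$ & 0 dB & 10 dB & 20 dB\\\hline\hline
Omniscient bound \cite[Prop.~3]{nwh} & 12.5 & 19.1 & 40.5\\
Optimal gain \eqref{eq:gain} & 6.5 & 8.3 & 14.4\\\hline
\end{tabular}
\end{center}

\section{Discussion and future work}\label{sec:disc}
We have determined the optimal long-run gain of adaptive sensing for sparse moving targets and shown that no oracle is needed to attain it. With drifting amplitudes, an asymptotically optimal policy keeps one variance level for each possible move.

The results have definite limits. Theorem~\ref{thm:main}(b) lets $t\to\infty$ at fixed $Q$, as does \cite{nwh}. Its proof uses the fact that a Gaussian random walk is unlikely to be near zero at late stages, so it does not cover short horizons or mean-reverting amplitudes. Theorem~\ref{thm:main}(a) bounds the time-averaged cost, and does not bound the cost at a single final stage known in advance. The error terms need not be small if $\xi$ grows with the scene. Theorem~\ref{thm:static} concerns $M_T$, and we do not claim its achievability part for $R_T$. These cases, and targets that appear or disappear, remain for future work.

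\appendices

\section{Proof of Lemma \ref{lem:bellman}}\label{app:bellman}
A nonnegative solution has $\varphi(u)\ge u^2$. For $u\ge\sqrt{\nu/\pi_K}$ it must therefore equal $u^2+K\nu u^2/(u+\delta)^2$, and this function satisfies \eqref{eq:phi} there. The equation then extends it uniquely to all $u>0$ in finitely many steps of length $\delta$. Dividing \eqref{eq:phi} by $u^2$ gives
\begin{equation}\label{eq:w}
w(u)=1+\sum_j\min\Big\{\frac\nu{(u+\delta)^2},\ \pi_jw(u+\delta)\Big\}.
\end{equation}
Continuity and the two strict monotonicity claims hold for $u>\sqrt{\nu/\pi_K}$. If they hold on $(c,\infty)$, then \eqref{eq:phi} and \eqref{eq:w} give them on $((c-\delta)_+,\infty)$. Hence they hold everywhere.

By \eqref{eq:w}, $1\le w(u)\le1+K\nu/(u+\delta)^2$. This gives $0\le B\le K\nu/\delta$ and shows that $\varphi$ increases from $0$ to $\infty$. The levels therefore exist, are ordered, and satisfy $\pi_ja_j^2\le\nu$. Locally in $\nu$, the value $\varphi(u)$ results from a fixed finite number of continuous operations. It is thus continuous in $\nu$, and by strict monotonicity so is each $a_j$.

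To prove \eqref{eq:bellman}, put $v=u+\delta$ and $x=f(u,\ell_j)\in(0,v]$. The $j$th summand is $\psi_j(x)-\nu/v$, where
\begin{equation}\label{eq:psi}
\psi_j(x)=\frac\nu x+\pi_jW(x),\qquad \psi_j'(x)=\frac{\pi_j\varphi(x)-\nu}{x^2}.
\end{equation}
It is minimized at $x=\min\{v,a_j\}$, that is, at $\ell_j=d_j(u)$. The minimum is $\pi_jW(v)$ for $v\le a_j$ and $\psi_j(a_j)-\nu/v$ for $v\ge a_j$. In both cases its derivative in $v$ is $\min\{\nu/v^2,\pi_jw(v)\}$. By \eqref{eq:w}, the sum of these derivatives is $w(u)-1=B'(u)$. The minimum of the left side of \eqref{eq:bellman} therefore differs from $B(u)$ by a constant, which we call $g(\nu)$.

\section{Proof of Lemma \ref{lem:price}}\label{app:price}
Take expectations in \eqref{eq:bellman} along any strategy, write $W(x)=x+B(x)$, and average over time. The terms in $B$ telescope and are bounded. A strategy with long-run mean variance at most $\alpha$ and long-run mean total effort at most $\beta$ thus satisfies
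\begin{equation}\label{eq:dual}
g(\nu')\le\alpha+\nu'\beta\qquad\text{for all }\nu'>0.
\end{equation}
For the efforts $d_j$ and the stationary law \eqref{eq:Z}, equality in \eqref{eq:bellman} gives
\begin{equation}\label{eq:g}
g(\nu)=\E Z+\nu\,\E\,d(Z).
\end{equation}

The mean effort $\E\,d(Z)$ is continuous in $\nu$, because the levels are continuous and $m$ is locally bounded. It is at least $1/a_1-1/\delta$, which tends to infinity as $\nu\to0$. Comparing with the constant strategy $\ell_j=\ell$ gives $\E\,d(Z)\le\ub(\ell)/\nu+K\ell$ for every $\ell>0$, so the mean effort tends to zero as $\nu\to\infty$. Hence it equals $b$ for some $\nu$. Equations \eqref{eq:dual} and \eqref{eq:g} now give \eqref{eq:F} and the optimality claim.

The square-root allocation $\ell_j=b\sqrt{\pi_j}/A$ of \cite{bashan} has mean variance at most $\sum_j\pi_j/\ell_j=A^2/b$. Thus $F\le A^2/b$. For $0<c<1$ we have $f(u/c,c\ell)\le f(u,\ell)/c$, and $f$ is increasing in $u$. Multiplying the whole optimal effort sequence by $c$ therefore multiplies the variances by at most $1/c$. By \eqref{eq:dual}, $F+\nu b\le F/c+\nu cb$, or $\nu b\le F/c$. Letting $c\to1$ gives $\nu b\le F$.

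Finally, $b\ge1/a_1-1/\delta$ gives the bound on $a_1$, and $a_1\le Z\le a_K$. Since $A^2\le K\le1/\pi_K$, we also have $a_K^2\le\nu/\pi_K\le(\pi_Kb)^{-2}$.

\section{Proof of Theorem \ref{thm:main}(a)}\label{app:converse}
Write $F=F(b)$ and $g=F+\nu b$. By \eqref{eq:apriori}, $g\le2F$ and $0\le B\le K\xi F$. Let $\mathcal F_{t-1}$ contain the policy's randomization and the motion, amplitudes and noise through stage $t-1$. The stage-$t$ allocation is $\mathcal F_{t-1}$-measurable, and the labels $J_n(t)$ are independent of $\mathcal F_{t-1}$. If target $n$ is isolated at stage $t-1$, then \eqref{eq:bellman} gives
\[
\E[W(U_n(t))\mid\mathcal F_{t-1}]+\nu\sum_{i\in H(s_n(t-1))}\lambda_i(t)\ \ge\ g+B(U_n(t-1)).
\]
If it is crowded, we use
\[
\E[W(U_n(t))\mid\mathcal F_{t-1}]\ \ge\ 0\ \ge\ g+B(U_n(t-1))-(2+K\xi)F .
\]
The successor sets of isolated targets are disjoint, so together they receive at most $\Lambda$. Sum over targets, take expectations, and put $B_t=\E\sum_nB(U_n(t))$. Since $\Nb g-\nu\Lambda=\Nb F$,
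\begin{equation}\label{eq:step}
M_t+B_t-B_{t-1}\ \ge\ \Nb F\,[1-(2+K\xi)\eta].
\end{equation}
Summing over $t=2,\dots,T+1$ and using $0\le B_t\le K\xi F\Nb$ proves the claim.

\section{Proof of Theorem \ref{thm:main}(b)}\label{app:achieve}
We first analyze an \emph{ideal system}, in which $D(t)$ is replaced by $\Psi(t)$ and the projection is omitted. We then couple it to the real system. Throughout, $t$ is large and $C$ denotes constants depending only on $\pi$. Put $\kappa=a_K/(a_K+\delta)$ and $\lambda_0=\eps\Lambda/Q$. By \eqref{eq:apriori},
\begin{equation}\label{eq:consts}
m\le\frac1{1-\kappa}\le C(1+\xi),\qquad a_K\le C(1+\xi)F,\qquad \frac1{a_1\Lambda}\le\frac{1+\xi}{\Nb}.
\end{equation}

\emph{Step 1: filter error in the ideal system.}
Here the allocations depend only on the motion. A target isolated at stage $t-1$ is linked at stage $t$ to its own previous cell, with $j=J_n(t)$. A crowded target cannot enter the successor set of an isolated one, so it is unlinked. Write $V_n(t)$ for the nominal variance of the cell of target $n$.

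Fix $n$ and $t$. Let $P(t')$ be the mean squared error at stage $t'$, given the motion, of the filter used to estimate $\vartheta_n(t)$. Its initial error is measurement noise, independent of later increments and noise. Hence $P(t')=f(P(t'-1),\lambda_{s_n(t')}(t'))$ along the path. Put $\rho(t')=(P(t')/V_n(t')-1)_+$.

On a linked step with request $q$, we have $1/V_n(t')=1/(V_n(t'-1)+\delta)+q$, and the effort received is at least $q/\omega(t')$. Since $V_n\le a_K$, we also have
\[
P(t'-1)+\delta\le\big(1+\kappa\rho(t'-1)\big)\big(V_n(t'-1)+\delta\big).
\]
It follows that $P(t')\le V_n(t')\max\{1+\kappa\rho(t'-1),\omega(t')\}$, and so
\[
\rho(t')\le\kappa\rho(t'-1)+\omega(t')-1 .
\]
If the path starts at an unlinked cell at stage $t'$, that cell had a request of at least $1/a_K$, so $\rho(t')\le\omega(t')-1$. Otherwise the path starts at stage $t-L_t$, where $\rho\le1/(\lambda_0a_1)$. In either case
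\begin{equation}\label{eq:P}
P(t)\le V_n(t)+a_K\sum_{k=0}^{L_t}\kappa^k\big(\omega(t-k)-1\big)+\frac{a_K\kappa^{L_t}}{\lambda_0a_1}.
\end{equation}

\emph{Step 2: nominal variances and excess requests.}
Let $Z_n(t)=\min_{0\le k<m}(a_{J_n(t-k)}+k\delta)$. Given $N$, these are i.i.d.\ copies of $Z$. If target $n$ is isolated at stages $t-m,\dots,t-1$, then $V_n(t)=Z_n(t)$, because $m\delta\ge a_K$. The number $X$ of remaining targets has $\E X\le m\eta\Nb$. Thus
\begin{equation}\label{eq:V}
\E\sum_nV_n(t)\le\Nb F+a_Km\eta\Nb .
\end{equation}

Each target requests at most $K/a_1$ in total, so $S(t+1)\le\tilde S+KX/a_1$, where $\tilde S=\sum_nd(Z_n(t))$. The sum $\tilde S$ has mean $\Nb b=\Lambda$ and variance
\[
\Nb\,\mathrm{var}(d(Z))+b^2\,\mathrm{var}(N)\le\Nb\,\E\,d(Z)^2\le\Nb(K/a_1)^2 .
\]
We have $\E N^2\le2\Nb^2$. Since $X\le N$, distinguishing whether $N\le2\Nb$ gives $NX\le2\Nb X+4(N-\Nb)^2$. By the Cauchy--Schwarz inequality,
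\[
\E\big[N(S(t+1)-\Lambda)_+\big]\le\frac K{a_1}\big(\sqrt2\,\Nb^{3/2}+2m\eta\Nb^2+4\Nb\big).
\]
As $\eps\le1/2$, we have $\omega-1\le2\eps+2(S-\Lambda)_+/\Lambda$. With \eqref{eq:consts}, this yields
\begin{equation}\label{eq:omega}
\E\big[N(\omega(t')-1)\big]\le C(1+\xi)^2\Nb\big(\eta+\Nb^{-1/2}\big),\qquad t'\ge m+2 .
\end{equation}
Sum \eqref{eq:P} over targets and apply \eqref{eq:consts}, \eqref{eq:V} and \eqref{eq:omega}. The last term of \eqref{eq:P} vanishes as $t\to\infty$, so the ideal system satisfies the bound in part (b).

\emph{Step 3: removing the oracle.}
Drive both systems with the same motion, amplitudes and noise. Let $\mathcal E_t$ be the event that, for every $t'\in[t-L_t-m-1,t]$,
\[
|e_i(t')|\le\tau_{t'}\sqrt{\lambda_0}\quad\text{for all }i,\qquad |\vartheta_n(t')|>2\tau_{t'}\quad\text{for all }n\le N.
\]
The density of $\vartheta_n(t')$ is $O(t^{-1/2})$ on this range of stages. The Gaussian tail bound and a union bound give $\Pr(\mathcal E_t^c)=O(t^{-1/2}\log^2t)$. In this step, implied constants may depend on all parameters except $t$.

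Every cell receives at least $\lambda_0$. On $\mathcal E_t$ we therefore have $|\yt_i(t')-\theta_i(t')|\le\tau_{t'}$ and $D(t')=\Psi(t')$ throughout this range. When the recursion for $V_i(t')$ is unrolled, terms that are $m$ or more stages old exceed $a_K$ and can be dropped. The allocation at stage $t'$ is thus a function of $D(t'-m-1),\dots,D(t'-1)$ alone.

Consequently, on $\mathcal E_t$ the two systems have the same allocations, observations and links at stages $t-L_t,\dots,t$. Their estimates before projection coincide. Projection cannot increase the error, because the interval contains $\theta_i(t)$.

Off $\mathcal E_t$, we use the bound $|\hat\theta_i(t)-\theta_i(t)|\le\tau_t+|e_i(t)|/\sqrt{\lambda_0}$, which always holds. By the Cauchy--Schwarz inequality, $\mathcal E_t^c$ contributes $O(\tau_t^2\Pr(\mathcal E_t^c)^{1/2})=o(1)$ to $R_t$. This completes the proof.

\section{Proof of Proposition \ref{prop:F}}\label{app:F}
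Put $x_j=\min\{Z+\delta,a_j\}$. By stationarity $\E\sum_j\pi_jx_j=F$, and $1/x_j=d_j(Z)+1/(Z+\delta)$. By the Cauchy--Schwarz inequality,
\[
A^2\le\Big(\E\sum_j\pi_jx_j\Big)\Big(\E\sum_j\frac1{x_j}\Big)<F\cdot\Big(b+\frac K\delta\Big).
\]
Together with \eqref{eq:apriori}, this gives the first pair of bounds.

Next, as in \cite{nwh}, apply Jensen's inequality to the precision. Let $c=\E[1/Z]=\E\sum_j\pi_j/x_j$. Concavity of $x\mapsto x/(1+\delta x)$ gives $c-c/(1+\delta c)\le\pi_1b$. The left side increases with $c$ and equals $\pi_1b$ at $c=1/\ub(\pi_1b)$. Hence $F\ge1/c\ge\ub(\pi_1b)$. For uniform $\pi$, the constant strategy $\ell_j=b/K$ attains this value.

For the last bound, take $\ell=(b,0,\dots,0)$ and use the modified Riccati argument of \cite{sinopoli}. Since $f(\cdot,b)$ is concave, $\E U(t)\le\Phi(\E U(t-1))$, where
\[
\Phi(u)=\pi_1f(u,b)+(1-\pi_1)v=v-\frac{\pi_1bv^2}{1+bv},\qquad v=u+\delta .
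\]
The map $\Phi$ is increasing, and $\Phi(u)\le u$ is equivalent to $v(v-\delta/\pi_1)\ge\delta/(\pi_1b)$. This holds at $u^*=\sqrt{\delta/(\pi_1b)}+\delta/\pi_1$. Starting from $U(0)=0$ we get $\E U(t)\le u^*$ for all $t$, so $F\le u^*$ by Lemma~\ref{lem:price}.

\section{Proof of Proposition \ref{prop:myopic}}\label{app:myopic}
For a given target and stage, put $v=U_n(t-1)+\delta$ and let $x_j$ be its variance after move $j$. The semi-omniscient policy minimizes the sum over targets of $\sum_j\pi_jx_j$. The optimality conditions of this convex problem give
\begin{equation}\label{eq:myopic}
x_j=\min\{v,\ c_t/\sqrt{\pi_j}\}
\end{equation}
for some $c_t$ independent of $j$. The slack in \eqref{eq:bellman} is
\[
\Sigma_n(t)=\sum_j\big[\psi_j(x_j)-\psi_j(\min\{v,a_j\})\big],
\]
a sum of nonnegative terms. Retaining it adds $\E\sum_n\Sigma_n(t)$ to the right side of \eqref{eq:step}.

Since $\pi_ja_j^2=\nu/w(a_j)$, $a_1<a_K$ and $w$ is strictly decreasing, we have $\sqrt{\pi_1}\,a_1<\sqrt{\pi_K}\,a_K$. Choose $\chi>0$ with
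\[
2\chi<\min\{\delta,\ a_1,\ \sqrt{\pi_K}\,a_K-\sqrt{\pi_1}\,a_1\},
\]
and let $\zeta=\min_{j,\pm}[\psi_j(a_j\pm\chi)-\psi_j(a_j)]>0$. By \eqref{eq:psi}, $\psi_j'$ is negative and increasing on $(0,a_j)$ and positive on $(a_j,\infty)$. Hence $\Sigma_n(t)<\zeta$ implies $|x_j-\min\{v,a_j\}|<\chi$ for all $j$.

Consider a block of $2m+1$ stages in which the first $2m$ labels of target $n$ equal $K$. This event has probability $\pi_K^{2m}$. Suppose the slack is below $\zeta$ throughout the block. Each of the first $2m$ stages gives $U_n(t)\ge\min\{U_n(t-1)+\delta/2,\ a_K-\chi\}$. At the last stage, therefore, $v\ge a_K-\chi+\delta>a_K+\chi$. Then $|x_j-a_j|<\chi$ and $x_j<v$ for all $j$. By \eqref{eq:myopic}, $c_t$ is within $\chi$ of both $\sqrt{\pi_1}\,a_1$ and $\sqrt{\pi_K}\,a_K$, a contradiction.

Each block thus contributes expected slack at least $\zeta\pi_K^{2m}$ per target. Summing over disjoint blocks proves the bound with $c=\zeta\pi_K^{2m}/(2m+1)$. The last assertion follows from $R_t\ge M_t$ and Theorem~\ref{thm:main}(b).

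\section{Proof of Theorem \ref{thm:static}}\label{app:static}
When $\delta=0$ we have $1/U_n(T)=\sigma_0^{-2}+\sum_{t\le T}\lambda_{s_n(t)}(t)$. Under uniform allocation, $TM_T\to\Nb Q/\Lambda$.

(a) All targets are isolated, so for $t\ge2$ each cell is occupied with probability at most $\pi_1$ given the past. Hence $\E[\sum_n1/U_n(T)\mid N]\le N\sigma_0^{-2}+\Lambda+\pi_1\Lambda T$. By the Cauchy--Schwarz inequality,
\[
M_T\ge\E\,\frac{N^2}{N\sigma_0^{-2}+\Lambda+\pi_1\Lambda T}.
\]
Thus $\liminf_TTM_T\ge\E N^2/(\pi_1\Lambda)$, which gives (a).

(b) Let $Q$ be large, and set $\eps=Q^{-1/8}$, $k=\lceil Q^{1/8}\rceil$ and $\tau=Q^{-1/4}$. At each stage draw a fresh uniformly random set $\mathcal B(t)$ of $k$ cells. Spread $\eps\Lambda$ evenly over all cells and another $\eps\Lambda$ evenly over $\mathcal B(t)$. For each $i\in D(t-1)$, add $(1-2\eps)\Lambda/|D(t-1)|$ to cell $h_1(i)$. Here $D(0)=\emptyset$ and
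\[
D(t)=\{i\in\mathcal B(t):|\yt_i(t)|>\tau\}.
\]
Call a cell \emph{noisy} at stage $t$ if $|e_i(t)|>\tau\sqrt{\eps\Lambda/k}$. The squared threshold has order $Q^{1/4}$, so the probability $\zeta$ of this event decays faster than any power of $Q$. A cell of $\mathcal B(t)$ that is not noisy has $|\yt_i(t)-\theta_i(t)|\le\tau$.

Condition on $N$ and the amplitudes, and fix a target with $|\vartheta_n|>2\tau$. Condition further on the history through stage $t-1$ and the positions at stage $t$. With probability $(1-\zeta)k/Q$, the cell $s_n(t)$ lies in $\mathcal B(t)$ and is not noisy, and it then lies in $D(t)$. Every other member of $D(t)$ lies in $\mathcal B(t)$ and is occupied or noisy. Given this event, the mean of $|D(t)|$ is therefore at most $1+kN/Q+k\zeta$. Independently, $J_n(t+1)=1$ with probability $\pi_1$. By Jensen's inequality, the expected effort received by the target at stage $t+1$, given the history through stage $t-1$, is at least
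\[
\ell_N=\frac{\pi_1(1-2\eps)(1-\zeta)\Lambda}{N+Q/k+Q\zeta}.
\]

Efforts are bounded by $\Lambda$. The strong law for bounded martingale differences, applied to even and odd stages separately, gives $\limsup_TTU_n(T)\le1/\ell_N$ almost surely. Every target, whatever its amplitude, also satisfies $TU_n(T)\le Q/(\eps\Lambda)$. The reverse Fatou lemma now yields
\[
\limsup_{T\to\infty}TM_T\le\E\frac N{\ell_N}+\Nb\Pr(|\vartheta_1|\le2\tau)\frac Q{\eps\Lambda}
\le\frac{\Nb^2}{\pi_1\Lambda}\big(1+O(Q^{-1/8})\big).
\]
Here we used $\E N^2\le\Nb^2+\Nb$, $\Nb=p_0Q$ and $\Pr(|\vartheta_1|\le2\tau)\le2\tau/\sigma_0$. Dividing $\Nb Q/\Lambda$ by this bound proves (b).

\end{document}
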